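\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\oA}{\overline{\mathfrak{A}}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
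\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Stochastic passivity of observable linear systems]{Stochastic Passivity of Observable Linear Systems: A Short Proof of the Port-Hamiltonian Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ackermann, Kruse and Tappe showed that an observable linear It\^o system with locally square-integrable controls is stochastically passive, for some storage function bounded from below, if and only if it is port-Hamiltonian. We give a short proof of this theorem. In place of stochastic linear-quadratic control theory and the dynamic programming principle, it uses an increasing sequence of quadratic forms, each obtained from the previous one by completing a square. Passivity is tested against constant inputs only, and the filtration need not be Brownian.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

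A port-Hamiltonian system (PHS) is a control system whose coefficients display how energy is stored, exchanged and dissipated. Such a system cannot generate energy. For a deterministic linear system
\[
\dot x = Ax+Bu, \qquad y = Cx+Du,
\]
this property, called passivity, means that $H(x(t))-\int_0^t\la u(s),y(s)\ra\,ds$ decreases for some nonnegative storage function $H$. In the other direction, a passive system which is minimal has a positive definite quadratic storage function, and from it one reads off a port-Hamiltonian representation; see \cite{Willems,BMX}.

Ackermann, Kruse and Tappe \cite{AKT} carried this theory over to the It\^o system
\begin{equation}\label{linear}
\left\{
\begin{aligned}
dX_t &= (AX_t+Bu_t)\,dt+\sum_{j=1}^k(\fA_jX_t+\fB_ju_t)\,dW^j_t, \qquad X_0=x,\\
Y_t &= CX_t+Du_t.
\end{aligned}
\right.
\end{equation}
They call it stochastically passive if the mean of $H(X_t)-\int_0^t\la u_s,Y_s\ra\,ds$ decreases. Their analysis culminates in \cite[Corollary~9.8]{AKT}, which we regard as their main theorem: \emph{an observable system \eqref{linear} is stochastically passive for some storage function bounded from below if and only if it is a linear stochastic PHS, and the Hamiltonian can then be chosen positive definite.} There the filtration is generated by $W$, and all locally square-integrable controls are admissible.

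The difficulty is that $H$ is merely measurable, whereas a PHS requires a quadratic storage function. In \cite[Proposition~8.4]{AKT} one is constructed from the value function of an indefinite stochastic control problem. That this value function is quadratic is taken from \cite[Proposition~5.1]{SLY}, and for its dynamic programming principle the reader is referred to an adaptation of the arguments in \cite{Tang}. The subsequent article \cite{AR} quotes the result from \cite{AKT}. The deterministic treatments \cite{Willems} and \cite[Theorem~10]{Hughes} also work with a value function, the available storage.

Our proof does not need the control problem. For $h\in(0,1]$ we consider the operator
\[
(\cT_hG)(x)=\sup_{v\in\R^n}\E\bigg[G(X_h)-\int_0^h\la v,Y_s\ra\,ds\bigg],
\]
where the input is the \emph{constant} $v$. If $H\ge0$, stochastic passivity gives $\cT_hH\le H$. Hence the iterates $0,\cT_h0,\cT_h^20,\ldots$ increase and stay below $H$. They are quadratic forms, since each step maximizes a quadratic form over finitely many of its variables. Their limit satisfies the dissipation inequality for one step of length $h$, and letting $h\to0$ along a subsequence yields the storage function. Controls are never concatenated or selected, and the Markov property is not used. From stochastic analysis we need only well-posedness and second moments for linear equations, It\^o's formula, and the Burkholder--Davis--Gundy inequality. Positive definiteness, which \cite[Lemma~8.13]{AKT} derives from an auxiliary feedback system, follows from a computation on the kernel of the storage matrix.

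The outcome is Theorem~\ref{thm-main}. It contains \cite[Corollary~9.8]{AKT}, and Proposition~\ref{prop-quadratic} contains \cite[Proposition~8.4]{AKT}, including its minimality assertion. Both hold for every filtration satisfying the usual conditions for which $W$ is a Wiener process, and for every set of locally square-integrable controls that realizes all constant inputs on $[0,1]$. We also reprove the characterizations of the passivity notions for a given $C^2$ or quadratic storage function \cite[Theorems~3.9, 3.13 and~8.3]{AKT}, under their original hypotheses. Here optional stopping replaces the local Doob--Meyer theorem. For earlier generator conditions of this kind, see \cite{Florchinger,LH}.

The individual devices have a history. The operator $\cT_h$ is the one-step operator in Nisio's construction of the control semigroup \cite{Nisio}. That passivity survives when the input is held constant and the output is averaged is known from sampled-data control \cite{SSSF,CF}. Iterating from zero is classical value iteration; see \cite{Arlinskii} for an iterative construction of the minimal storage of deterministic passive systems in discrete time. Limits of sampled-data Riccati matrices in deterministic linear-quadratic control are studied in \cite{BT}. The kernel computation is familiar for deterministic systems \cite{CIV,CGH}, and \cite[Lemma~3.3]{AR} uses its analogue for input directions. The energy balance and the algebraic passage to port-Hamiltonian coefficients follow \cite{AKT}. Our contribution is the observation that the given storage function, however irregular, bounds the sampled iteration uniformly in $h$, and that this bound suffices to prove the stochastic theorem.

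Section~\ref{sec-setting} fixes the terminology, and Section~\ref{sec-general} treats nonlinear systems. In Section~\ref{sec-linear} we derive the energy balance of linear systems. Section~\ref{sec-quadratic} contains the iteration, and Section~\ref{sec-phs} completes the proof. A reader interested only in Theorem~\ref{thm-main} may skip Section~\ref{sec-general} and Theorem~\ref{thm-lmi}. No result of \cite{AKT} is used in the proofs.

\section{Stochastic systems and passivity concepts}\label{sec-setting}

In this section we recall the setting of \cite{AKT}. Throughout, $W$ is an $\R^k$-valued Wiener process on a stochastic basis $(\Omega,\mathscr F,(\mathscr F_t)_{t\ge0},\Prob)$ with the usual conditions, and $\cA$ is a set of progressively measurable $\R^n$-valued processes. Given measurable maps $b,\sigma,f$ on $\R^d\times\R^n$ with values in $\R^d$, $\R^{d\times k}$, $\R^n$, consider
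\begin{equation}\label{system}
dX_t=b(X_t,u_t)\,dt+\sigma(X_t,u_t)\,dW_t,\qquad X_0=x,\qquad Y_t=f(X_t,u_t).
\end{equation}

\begin{assumption}\label{ass-solution}
For all $x\in\R^d$ and $u\in\cA$ there is a unique strong solution $(X,Y)=(X^{(x,u)},Y^{(x,u)})$, and $s\mapsto\la u_s,Y_s\ra$ is almost surely locally integrable.
\end{assumption}

A \emph{storage function} is a measurable map $H:\R^d\to\R$. We associate with it the processes
\[
Z_t=Z^{(x,u)}_t:=H(X_t)-\int_0^t\la u_s,Y_s\ra\,ds,\qquad t\ge0.
\]
The words increasing and decreasing are meant in the weak sense.

\begin{definition}
With respect to $H$, the system \eqref{system}
\begin{enumerate}
\item is \emph{passive} if $Z$ has decreasing c\`adl\`ag paths;
\item is \emph{stochastically passive} if every $Z_t$ is integrable and $t\mapsto\E[Z_t]$ is decreasing;
\item has the \emph{passive (local) supermartingale property} if $Z$ is a (local) supermartingale.
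\end{enumerate}
Each condition is required for all $x\in\R^d$ and $u\in\cA$.
\end{definition}

For $H$ of class $C^2$ we put $\Sigma(x,v):=\nabla H(x)^\top\sigma(x,v)$ and
\[
\cL H(x,v):=\la\nabla H(x),b(x,v)\ra+\tfrac12\tr\big(\sigma(x,v)\sigma(x,v)^\top D^2H(x)\big)-\la v,f(x,v)\ra.
\]
It\^o's formula then reads
\begin{equation}\label{ito}
Z_t=H(x)+\int_0^t\cL H(X_s,u_s)\,ds+M_t,\qquad M_t:=\int_0^t\Sigma(X_s,u_s)\,dW_s.
\end{equation}

\section{Results about smooth storage functions}\label{sec-general}

In this section we prove \cite[Theorems~3.9 and~3.13]{AKT} directly from \eqref{ito}.

\begin{assumption}\label{ass-smooth}
The function $H$ is of class $C^2$, and $b,\sigma,f$ are continuous. Every $v\in\R^n$ is the initial value of some $u\in\cA$ whose paths are continuous at zero.
\end{assumption}

\begin{theorem}\label{thm-general}
Let Assumptions~\ref{ass-solution} and~\ref{ass-smooth} hold. With respect to $H$, the system \eqref{system}
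\begin{enumerate}
\item has the passive local supermartingale property if and only if $\cL H\le0$ on $\R^d\times\R^n$;
\item is passive if and only if $\cL H\le0$ and $\Sigma=0$ on $\R^d\times\R^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\ell_s:=\cL H(X_s,u_s)$ and $\tau_m:=\inf\{t:|M_t|+\int_0^t|\ell_s|\,ds\ge m\}$ for $m\ge1$. These stopping times are positive and increase to infinity, and $M^{\tau_m}$ is a bounded martingale. If $\cL H\le0$, then $Z^{\tau_m}$ is a supermartingale by \eqref{ito}. If also $\Sigma=0$, then $Z$ is continuous and decreasing. For the two converses, fix $(x,v)$ and take $u\in\cA$ as in Assumption~\ref{ass-smooth}.

(1) Choose a stopping time $\rho$ with $\Prob(\rho>0)>0$ such that $Z^\rho$ is a supermartingale. Suppose that $\cL H(x,v)>0$. Then the paths of $\ell$ are positive near zero, so the stopping time $\tau:=\inf\{t:\int_0^t\ell_s^-\,ds>0\}$ is positive. Optional stopping at $\theta:=\rho\wedge\tau\wedge\tau_1\wedge1$ gives
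\[
0\ge\E[Z_\theta]-H(x)=\E\bigg[\int_0^\theta\ell_s\,ds\bigg].
\]
This is impossible, because the integral is nonnegative, and positive on $\{\rho>0\}$.

(2) If $Z$ is decreasing, the continuous local martingale $M$ has finite variation and hence vanishes. Thus $\int_0^t\|\Sigma(X_s,u_s)\|^2ds=0$ and $\int_0^t\ell_s\,ds\le0$ for all $t>0$. Divide by $t$ and let $t\downarrow0$.
\end{proof}

\section{Linear systems with quadratic storage functions}\label{sec-linear}

From this section on we study the system \eqref{linear}.

\begin{assumption}\label{ass-linear}
The system has the form \eqref{linear} with $A,\fA_j\in\R^{d\times d}$, $B,\fB_j\in\R^{d\times n}$, $C\in\R^{n\times d}$ and $D\in\R^{n\times n}$. Every $u\in\cA$ satisfies
\begin{equation}\label{L2}
\E\bigg[\int_0^t\|u_s\|^2ds\bigg]<\infty\qquad\text{for all }t\ge0.
\end{equation}
\end{assumption}

We use the standard existence theorem for Lipschitz equations (see, e.g., \cite[Section~2.5]{Krylov}) in the following form. For every $x\in\R^d$ and every progressively measurable $u$ satisfying \eqref{L2}, whether or not it lies in $\cA$, equation \eqref{linear} has a unique strong solution, and
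\begin{equation}\label{moment}
\E\Big[\sup_{s\le t}\|X_s\|^2\Big]<\infty\qquad\text{for all }t\ge0.
\end{equation}
Hence $\E[\int_0^t|\la u_s,Y_s\ra|\,ds]<\infty$, and Assumption~\ref{ass-solution} holds. By uniqueness, the solution depends linearly on $(x,u)$.

For a symmetric $Q\in\R^{d\times d}$ let $H_Q(x):=\frac12\la Qx,x\ra$ and
\[
\fM_Q:=\begin{pmatrix}
QA+A^\top Q+\sum_j\fA_j^\top Q\fA_j & QB-C^\top+\sum_j\fA_j^\top Q\fB_j\\[2pt]
B^\top Q-C+\sum_j\fB_j^\top Q\fA_j & -D-D^\top+\sum_j\fB_j^\top Q\fB_j
\end{pmatrix}.
\]
Regarding $z=(x,v)$ as a column vector, we have
\begin{equation}\label{generator}
\begin{aligned}
\cL H_Q(x,v)&=\la Qx,Ax+Bv\ra+\sum_jH_Q(\fA_jx+\fB_jv)-\la v,Cx+Dv\ra\\
&=\tfrac12z^\top\fM_Qz.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem-balance}
Let Assumption~\ref{ass-linear} hold, let $x\in\R^d$, and let $u$ be progressively measurable with \eqref{L2}. Put $\xi_s:=(X_s,u_s)$ and $\Pi_h:=\frac1h\E[\int_0^h\xi_s\xi_s^\top ds]$ for $h>0$.
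\begin{enumerate}
\item For every symmetric $Q$,
\begin{equation}\label{balance}
\E\bigg[H_Q(X_h)-\int_0^h\la u_s,Y_s\ra\,ds\bigg]-H_Q(x)=\frac h2\tr(\fM_Q\Pi_h).
\end{equation}
If $\fM_Q\le0$, the process $Z$ associated with $H_Q$ is a supermartingale.
\item Suppose that $u$ is continuous at zero, $u_0=v\in\R^n$, and $\E[\sup_{s\le\delta}\|u_s\|^2]<\infty$ for some $\delta>0$. Then $\Pi_h\to zz^\top$ as $h\downarrow0$, where $z=(x,v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $H=H_Q$ we have $\|\Sigma(X_s,u_s)\|\le c\|X_s\|\|\xi_s\|$ with a constant $c$. Thus the local martingale in \eqref{ito} satisfies
\[
\E\big[\la M\ra_t^{1/2}\big]\le c\,\E\Big[\sup_{s\le t}\|X_s\|^2\Big]^{1/2}\,\E\bigg[\int_0^t\|\xi_s\|^2ds\bigg]^{1/2}<\infty,
\]
and it is a martingale by the Burkholder--Davis--Gundy inequality. By \eqref{generator}, the drift in \eqref{ito} is $\frac12\int_0^t\xi_s^\top\fM_Q\xi_s\,ds$, which is integrable. This proves (1). Statement (2) follows from \eqref{moment} by dominated convergence.
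\end{proof}

This already gives \cite[Theorem~8.3]{AKT}.

\begin{theorem}\label{thm-lmi}
Let Assumption~\ref{ass-linear} hold, and suppose that for each $v\in\R^n$ the set $\cA$ contains a control as in Lemma~\ref{lem-balance}(2). For a symmetric matrix $Q$ and the storage function $H_Q$, the following are equivalent:
\begin{enumerate}
\item[(i)] The system is stochastically passive.
\item[(ii)] The system has the passive local supermartingale property.
\item[(iii)] The system has the passive supermartingale property.
\item[(iv)] $\fM_Q\le0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem-balance}(1) gives (iv) $\Rightarrow$ (iii), and (iii) implies both (i) and (ii). Under (i), identity \eqref{balance} shows that $\tr(\fM_Q\Pi_h)\le0$, and Lemma~\ref{lem-balance}(2) turns this into $z^\top\fM_Qz\le0$ for every $z$. Finally, (ii) $\Rightarrow$ (iv) follows from Theorem~\ref{thm-general}(1) and \eqref{generator}.
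\end{proof}

\section{Existence of quadratic storage functions}\label{sec-quadratic}

In this section we pass from an arbitrary storage function bounded from below to a quadratic one. We write $(X^{(x,v)},Y^{(x,v)})$ for the solution with the constant input $v\in\R^n$.

\begin{assumption}\label{ass-constant}
For every $v\in\R^n$ some $u\in\cA$ equals $v$ on $[0,1]$.
\end{assumption}

The following fact is the usual Schur complement.

\begin{lemma}\label{lem-schur}
Let $\varphi$ be a quadratic form on $\R^d\times\R^n$. If $\psi(x):=\sup_v\varphi(x,v)$ is finite for all $x$, then $\psi$ is a quadratic form.
\end{lemma}

\begin{proof}
After an orthogonal change of the variable $v$,
\[
\varphi(x,v)=\varphi(x,0)+\sum_{i=1}^n\big(2a_i(x)v_i-\lambda_iv_i^2\big)
\]
with linear forms $a_i$ and real numbers $\lambda_i$. Finiteness forces $\lambda_i\ge0$, and $a_i=0$ whenever $\lambda_i=0$. Hence $\psi(x)=\varphi(x,0)+\sum_{\lambda_i>0}a_i(x)^2/\lambda_i$.
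\end{proof}

\begin{proposition}\label{prop-quadratic}
Let Assumptions~\ref{ass-linear} and~\ref{ass-constant} hold, and let the system be stochastically passive for a storage function $H$ bounded from below. Then there is a least positive semidefinite matrix $Q$ with $\fM_Q\le0$. The system is stochastically passive for $H_Q$, and $H_Q\le H-\inf H$.
\end{proposition}

\begin{proof}
Subtracting a constant, we may assume that $\inf H=0$.

\emph{Step 1: A fixed step length.} Let $h\in(0,1]$. For measurable $G:\R^d\to[0,\infty)$ define
\[
(\cT_hG)(x):=\sup_{v\in\R^n}\E\bigg[G\big(X_h^{(x,v)}\big)-\int_0^h\big\la v,Y_s^{(x,v)}\big\ra\,ds\bigg].
\]
The expectation exists in $(-\infty,\infty]$, because the time integral is integrable. The operator $\cT_h$ preserves the pointwise order, and the choice $v=0$ shows that $\cT_hG\ge0$. Stochastic passivity and Assumption~\ref{ass-constant} give
\[
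\cT_hH\le H.
\]
If $G$ is a quadratic form, the expectation is a quadratic form in $(x,v)$, since the solution is linear in $(x,v)$ and square-integrable. By Lemma~\ref{lem-schur}, $\cT_hG$ is then a quadratic form provided that it is finite.

Set $G_0:=0$ and $G_{m+1}:=\cT_hG_m$. If $G_m$ is a quadratic form with $0\le G_m\le H$, then
\[
0\le G_{m+1}\le\cT_hH\le H<\infty.
\]
By induction, every $G_m$ is a quadratic form between $0$ and $H$. Moreover, $G_0\le G_1$ implies $G_m\le G_{m+1}$ for all $m$. So the $G_m$ increase to a finite limit, and by polarization their matrices converge. The limit is therefore $H_{Q_h}$ for a matrix $Q_h\ge0$, and $H_{Q_h}\le H$. For all $x$ and $v$ we have
\[
\E\bigg[G_m\big(X_h^{(x,v)}\big)-\int_0^h\big\la v,Y_s^{(x,v)}\big\ra\,ds\bigg]\le G_{m+1}(x)\le H_{Q_h}(x).
\]
By monotone convergence, we may replace $G_m$ on the left by $H_{Q_h}$. In view of \eqref{balance}, this says that
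\begin{equation}\label{sampled}
\tr(\fM_{Q_h}\Pi_h)\le0,
\end{equation}
where $\Pi_h$ belongs to the initial state $x$ and the constant input $v$.

\emph{Step 2: The limit $h\to0$.} The matrices $Q_h\ge0$ satisfy $\tr Q_h\le2\sum_{i=1}^dH(e_i)$, where $e_1,\ldots,e_d$ is the standard basis. Hence they converge along some sequence $h\downarrow0$ to a matrix $Q\ge0$, and $H_Q\le H$. For each $z=(x,v)$, Lemma~\ref{lem-balance}(2) lets us pass to the limit in \eqref{sampled} along this sequence, which gives $z^\top\fM_Qz\le0$. Thus $\fM_Q\le0$, and the system is stochastically passive for $H_Q$ by Lemma~\ref{lem-balance}(1).

\emph{Step 3: Minimality.} Let $\widetilde Q\ge0$ satisfy $\fM_{\widetilde Q}\le0$. Then $\cT_hH_{\widetilde Q}\le H_{\widetilde Q}$ by Lemma~\ref{lem-balance}(1), so the induction in Step~1 also gives $G_m\le H_{\widetilde Q}$. Consequently $Q_h\le\widetilde Q$ for all $h$, and $Q\le\widetilde Q$.
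\end{proof}

\begin{remark}
The control interpretation, although not needed, can be recovered afterwards. Suppose that $\cA$ consists of all progressively measurable processes with \eqref{L2}. Then $H_Q$ equals the available storage
\[
H_a(x):=\sup_{T>0,\,u\in\cA}\E\bigg[-\int_0^T\la u_s,Y_s\ra\,ds\bigg],
\]
as noted in \cite[Remark~8.5]{AKT}. Indeed, $H_a\le H_Q$ because the system is stochastically passive for $H_Q\ge0$. Conversely, by the proof of Lemma~\ref{lem-schur}, the supremum defining $G_{m+1}(x)$ is attained at $v=K_mx$ for some matrix $K_m$. Use the input $K_{m-1-i}X_{ih}$ on $[ih,(i+1)h)$ for $0\le i<m$, and zero afterwards. By the Markov property, the mean energy extracted on this interval is $\E[G_{m-i}(X_{ih})]-\E[G_{m-i-1}(X_{(i+1)h})]$. Summing over $i$ gives $G_m\le H_a$, and hence $H_Q\le H_a$.
\end{remark}

\section{Observability and port-Hamiltonian structure}\label{sec-phs}

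In this section we complete the proof by linear algebra. The two definitions are those of \cite[Definitions~8.7 and~9.1]{AKT}.

\begin{definition}
The system \eqref{linear} is \emph{observable} if $x=0$ is the only initial state such that $Y_t^{(x,0)}=0$ almost surely for every $t\ge0$.
\end{definition}

\begin{lemma}\label{lem-kernel}
If the system \eqref{linear} is observable, then every $Q\ge0$ with $\fM_Q\le0$ is positive definite.
\end{lemma}

\begin{proof}
Let $x\in\ker Q$ and $z:=(x,0)$. Then
\[
0\ge z^\top\fM_Qz=\sum_j\|Q^{1/2}\fA_jx\|^2.
\]
So $Q\fA_jx=0$ for all $j$, and $z^\top\fM_Qz=0$. As $\fM_Q$ is semidefinite, it follows that $0=\fM_Qz=(QAx,-Cx)$. Thus $\ker Q$ is invariant under $A,\fA_1,\ldots,\fA_k$ and is contained in $\ker C$. The equation with zero input can therefore be solved within $\ker Q$. By uniqueness, $X^{(x,0)}$ stays in $\ker Q$, so $Y^{(x,0)}=0$. Observability gives $x=0$.
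\end{proof}

\begin{definition}
Let $Q\in\R^{d\times d}$ be symmetric and positive semidefinite. The system \eqref{linear} is a \emph{stochastic linear time-invariant port-Hamiltonian system (SLTI-PHS) with $Q$} if there are skew-symmetric $J,N$, symmetric $R,S$, and matrices $F,P,\oA_1,\ldots,\oA_k$ of matching sizes such that
\begin{equation}\label{phs}
\begin{gathered}
\fA_j=\oA_jQ,\qquad A=\Big(J-R-\tfrac12\sum_j\oA_j^\top Q\oA_j\Big)Q,\qquad B=F-P,\\
C=\Big(F+P+\sum_j\oA_j^\top Q\fB_j\Big)^{\!\top}Q,\qquad D=S+N+\tfrac12\sum_j\fB_j^\top Q\fB_j,
\end{gathered}
\end{equation}
and
\begin{equation}\label{dissipation}
\begin{pmatrix}R&P\\P^\top&S\end{pmatrix}\ge0.
\end{equation}
It is an \emph{SLTI-PHS} if this holds for some such $Q$.
\end{definition}

\begin{lemma}\label{lem-phs}
An SLTI-PHS with $Q$ satisfies $\fM_Q\le0$. Conversely, if $Q$ is positive definite and $\fM_Q\le0$, then \eqref{linear} is an SLTI-PHS with $Q$.
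\end{lemma}

\begin{proof}
When \eqref{phs} is inserted into $\fM_Q$, all terms containing $J,N,F,\oA_j$ or $\fB_j$ cancel. What remains is
\begin{equation}\label{congruence}
\fM_Q=-2\begin{pmatrix}Q&0\\0&\Id\end{pmatrix}\begin{pmatrix}R&P\\P^\top&S\end{pmatrix}\begin{pmatrix}Q&0\\0&\Id\end{pmatrix},
\end{equation}
which proves the first claim. If $Q$ is invertible, the equations \eqref{phs} can always be solved. Namely, put $\oA_j:=\fA_jQ^{-1}$ and
\begin{align*}
J-R&:=AQ^{-1}+\tfrac12\sum_j\oA_j^\top Q\oA_j, & F-P&:=B,\\
S+N&:=D-\tfrac12\sum_j\fB_j^\top Q\fB_j, & F+P&:=Q^{-1}C^\top-\sum_j\oA_j^\top Q\fB_j,
\end{align*}
where $J,R,S,N$ are obtained by taking symmetric and skew-symmetric parts. By \eqref{congruence}, the inequality $\fM_Q\le0$ is then equivalent to \eqref{dissipation}.
\end{proof}

\begin{theorem}\label{thm-main}
Let Assumptions~\ref{ass-linear} and~\ref{ass-constant} hold, and let the system \eqref{linear} be observable. The following are equivalent:
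\begin{enumerate}
\item[(i)] The system is stochastically passive for some storage function bounded from below.
\item[(ii)] The system is an SLTI-PHS with a positive definite matrix $Q$.
\item[(iii)] The system is an SLTI-PHS.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii): Proposition~\ref{prop-quadratic} provides $Q\ge0$ with $\fM_Q\le0$. This matrix is positive definite by Lemma~\ref{lem-kernel}, so Lemma~\ref{lem-phs} applies.

(ii) $\Rightarrow$ (iii): This holds by definition.

(iii) $\Rightarrow$ (i): By Lemma~\ref{lem-phs} we have $\fM_Q\le0$ for some $Q\ge0$. By Lemma~\ref{lem-balance}(1), the system is stochastically passive for $H_Q\ge0$.
\end{proof}

Taking the augmented Brownian filtration, and for $\cA$ the set of all progressively measurable processes with \eqref{L2}, we obtain \cite[Corollary~9.8]{AKT}.

\begin{remark}
The converse in Lemma~\ref{lem-phs} remains true for a singular $Q\ge0$ if $A$, $C$ and all $\fA_j$ vanish on $\ker Q$; this is \cite[Lemma~9.5]{AKT}. To see it, let $\Lambda$ be the orthogonal projection onto $\ker Q$. In the formulas above, replace $Q^{-1}$ by the Moore--Penrose inverse $Q^\dagger$, add $-Q^\dagger A^\top\Lambda$ to $J-R$, and add $\Lambda B$ to $F+P$. Since $\Lambda Q=0$ and $Q^\dagger Q=\Id-\Lambda$, the equations \eqref{phs} still hold. Since $\Lambda Q^\dagger=0$, we also have
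\[
-2\Lambda R=\Lambda AQ^\dagger-\Lambda AQ^\dagger=0,\qquad 2\Lambda P=\Lambda B-\Lambda B=0.
\]
Multiplying \eqref{congruence} on both sides by $\diag(Q^\dagger,\Id)$ therefore gives \eqref{dissipation}. So, under this kernel condition and the hypotheses of Theorem~\ref{thm-lmi}, the system is an SLTI-PHS with $Q$ if and only if it is stochastically passive for $H_Q$.
\end{remark}

\end{document}
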